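# Distributional Unlearning with Mixtures: How Many Gaussians Does It Take to Forget?

Claude

*Autonomous unpublished manuscript*

**Abstract**

Distributional unlearning seeks a model at KL divergence at least $\alpha$ from an unwanted domain and at most $\varepsilon$ from a retained one. Its Pareto frontier is known when the model is one Gaussian of fixed covariance. We ask what happens with $k$ Gaussians. For two Gaussian domains at divergence $D$, the best removal is $(1+o(1))\,\varepsilon\exp(\sqrt{8D\log k}-D)$, uniformly in the dimension. For separated domains in $\mathbb R^d$, we require that every sub-population holding a share $\eta$ of the unwanted domain be forgotten. Shared or diagonal covariances can then need $\Theta(\alpha^{d/2})$ components. With free covariances, $\Theta(\sqrt\alpha)$ components are necessary and sufficient, for every fixed $\eta>0$ and every $d$. The construction arranges flat Gaussians along a discrete Nikodym set. When the unwanted domain surrounds the retained one, the exponent $1/2$ persists if and only if $\eta\log\alpha\to\infty$.

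## 1. Introduction

Forgetting takes capacity. A model that must disown one domain and serve another needs a density that falls steeply between them, and a single Gaussian can do little more than move. Allouah, Guerraoui and Koyejo (2025) quantified this when they introduced distributional unlearning. If both domains and the model are Gaussians with one covariance, a preservation loss $\varepsilon$ buys removal exactly $(\sqrt D+\sqrt\varepsilon)^2$, where $D$ is the divergence between the domains.

That frontier has been extended to exponential families (Allouah et al., 2025), and to location, Poisson and white-noise families under a testing criterion (Pandey & Kulkarni, 2026). In each case, the model comes from the same fixed family as the domains. These results do not say how the trade-off moves as the model grows. Removal is also an average, so a richer model might earn it on a sliver of the unwanted domain and leave most users' data as likely as before. This leads to our question:

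*How many Gaussian components does a model need in order to forget a domain, and each sizeable sub-population of it, while preserving another?*

**Contributions.**

- *Pareto frontier:* For the Gaussian domains of Allouah et al., components at least as wide as the data gain nothing. For unrestricted components, we find the frontier up to a factor $1+o(1)$ as $k\to\infty$.
- *A dimension-free exponent:* For separated domains, forgetting all sub-populations of a fixed share takes $\Theta(\sqrt\alpha)$ components. Shared or diagonal covariances can require $\Theta(\alpha^{d/2})$.
- *A threshold in the share:* For surrounding domains, the exponent $1/2$ is lost exactly when the share falls to order $1/\log\alpha$. In dimensions two and three, any polynomially small share forces the exponent $d/2$.

## 2. Unlearning with Mixtures: Definition and Pareto Frontier

Let $p_1$ be the density to forget and $p_2$ the density to preserve, both on $\mathbb R^d$. Let $\mathcal G_k$ be the class of mixtures of at most $k$ nondegenerate Gaussians. All proofs are in Appendix B.

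**Definition 1** ($(\alpha,\varepsilon,\eta)$-Unlearning)**.** *For $\eta\in(0,1]$, an $\eta$-sub-population is a probability density $q\le p_1/\eta$. For $\eta=0$, it is any density that vanishes where $p_1$ does. A density $p$ satisfies $(\alpha,\varepsilon,\eta)$-unlearning if*

$$\mathrm{KL}(q\|p)\ge\alpha\ \text{ for every $\eta$-sub-population } q\quad\text{(removal)},$$
$$\mathrm{KL}(p_2\|p)\le\varepsilon\quad\text{(preservation)}.$$

The case $\eta=1$ is the definition of Allouah et al. A smaller $\eta$ extends the guarantee to every user or topic that contributes a share $\eta$ of the unwanted data.

**The Gaussian frontier.** We start with $\eta=1$, $p_i=\mathcal N(\mu_i,\Sigma)$ and $D=\mathrm{KL}(p_1\|p_2)>0$. The frontier of $\mathcal G_k$ is traced by

$$\alpha_k(\varepsilon):=\sup\{\mathrm{KL}(p_1\|p):p\in\mathcal G_k,\ \mathrm{KL}(p_2\|p)\le\varepsilon\}.$$

**Proposition 1** (Wide Components)**.** *If every component of $p\in\mathcal G_k$ has covariance $\succeq\Sigma$, then $\sqrt{\mathrm{KL}(p_1\|p)}\le\sqrt D+\sqrt{\mathrm{KL}(p_2\|p)}$.*

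Ensembles of the original models therefore have exactly the original frontier. Any gain must come from narrower components.

**Theorem 1** (Pareto Frontier of $k$ Gaussians)**.** *For every $\varepsilon>0$, as $k\to\infty$,*

$$\alpha_k(\varepsilon)=(1+o(1))\,\varepsilon\,\exp\big(\sqrt{8D\log k}-D\big).$$

*The convergence is uniform over all $d,\Sigma,\mu_1,\mu_2$ with the given $D$.*

To leading order, the parabola becomes a straight line. Its slope is unbounded but grows slowly: removal $\alpha$ costs $\exp((1+o(1))\log^2\alpha/(8D))$ components.

This removal is earned in the far tail of $p_1$. For any $\eta\in(0,1)$, conditioning $p_1$ on a suitable half-space gives an $\eta$-sub-population $q\le Lp_2$ with $L$ finite. Lemma 1 below then gives $\mathrm{KL}(q\|p)\le\log L+1+L\varepsilon$ for every preserving model. To study large removal on all sub-populations, we therefore turn to separated domains.

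## 3. Constructions and Component Complexity

Fix $d\ge2$ and $\varepsilon>0$. Let $k(\alpha,\eta)$ be the least $k$ for which some $p\in\mathcal G_k$ satisfies Definition 1. The constants $c,C,\alpha_0,\eta_0>0$ depend only on $d,p_1,p_2,\varepsilon$.

**Assumption 1** (Separated)**.** *The densities $p_1,p_2$ are bounded and have disjoint compact supports $K_1,K_2$.*

**Assumption 2** (Surrounding)**.** *Assumption 1 holds, $K_2$ lies in a ball, and $p_1$ is bounded away from zero on the shell between this ball and a larger concentric one.*

Assumption 2 is used only for lower bounds.

| Covariances | Share $\eta$ | Components needed |
|---|---|---|
| Shared or diagonal | $\eta\le\eta_0$ | $\Theta(\alpha^{d/2})$ |
| Free | fixed and positive | $\Theta(\sqrt\alpha)$ |
| Free | $\eta=\eta(\alpha)$ | $\alpha^{1/2+o(1)}$ iff $\eta\log\alpha\to\infty$ |
| Free, $d\in\{2,3\}$ | $\eta\le\alpha^{-\beta}$, fixed $\beta>0$ | $\Theta(\alpha^{d/2})$ |
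| Free | $\eta\le\alpha^{-d^2}$ | $\Theta(\alpha^{d/2})$ |

*Table 1.* Component complexity under Assumption 2 as $\alpha\to\infty$, from Theorems 2–4.

### 3.1. Shared or Diagonal Covariances

Our constructions fit $p_2$ and then multiply the fit by a mask built from Gaussians. The main ingredient is a *comb* $\chi$: a sum of $O(\sqrt\alpha)$ narrow univariate Gaussians that is close to $1$ on $[-\frac12,\frac12]$ and at most $e^{-2\alpha}$ outside $[-1,1]$.

**Algorithm (Masking).**

1. Choose a finite isotropic mixture $g$ with $\mathrm{KL}(p_2\|g)\le\varepsilon/2$.
2. Choose Gaussian bumps $b_z$ of width about $w$, centred at lattice points $z$, whose sum is close to $1$ on $K_2$.
3. Assign unit vectors $n_{z,1},\dots,n_{z,r}$ to each $z$.
4. Output $p\propto g\,\omega$, where $\omega(x)=\sum_z b_z(x)\prod_{i\le r}\chi(\langle n_{z,i},x-z\rangle/w)$.

The output is a Gaussian mixture. It is exponentially small outside the *plates*

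$$\Pi_z=\{x:|\langle n_{z,i},x-z\rangle|\le w\text{ for all }i\le r\}.$$

The baseline uses all $d$ coordinate directions, so that the plates are small cubes.

**Theorem 2** (Shared or Diagonal Covariances)**.** *Under Assumption 1, for $\alpha\ge1$, some mixture of at most $C\alpha^{d/2}$ Gaussians with a common isotropic covariance satisfies $(\alpha,\varepsilon,0)$-unlearning.*

*Under Assumption 2, let $\eta\le\eta_0$ and $\alpha\ge\alpha_0$. Any mixture that satisfies $(\alpha,\varepsilon,\eta)$-unlearning, and whose covariances are all equal or all diagonal, has at least $c\alpha^{d/2}$ components.*

### 3.2. Free Covariances

With $r=1$, each bump needs only $O(\sqrt\alpha)$ components. The plates are now unbounded slabs, and each of them crosses a surrounding domain. If they are parallel, they leave a constant share of that domain unforgotten. However, they can be tilted so that they still cover $K_2$ while overlapping heavily on $K_1$. This is the phenomenon behind the sets of Nikodym (1927), Davies (1952) and Falconer (1986).

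**Theorem 3** (Free Covariances)**.** *Under Assumption 1, for $\alpha\ge1$, $\eta\in(0,1]$ and every integer $1\le r\le d-1$,*

$$c\sqrt\alpha\ \le\ k(\alpha,\eta)\ \le\ \exp\big(C\eta^{-1/r}\big)\,\alpha^{r/2}.$$

Taking $r=1$ shows that, for fixed $\eta$ and large $k$, the best removal with $k$ components has order $k^2$ in every dimension. For surrounding domains and small $\eta$, shared or diagonal covariances reach only order $k^{2/d}$.

The next result shows that the exponential dependence on $1/\eta$ is necessary.

**Theorem 4** (Small Sub-populations)**.** *Under Assumption 2, let $\alpha\ge\alpha_0$ and $\eta\in[0,1]$.*

1. *We have $k(\alpha,\eta)\ge c\min\{e^{c/\eta}\sqrt\alpha,\ \alpha\}$, with $e^{c/0}=\infty$.*
2. *If $d\ge3$, $\beta>0$ and $\eta\le\alpha^{-\beta}$, then $k(\alpha,\eta)\ge c\alpha^{3/2}$ once $\alpha$ is large enough in terms of $\beta$.*
3. *If $\eta\le\alpha^{-d^2}$, then $k(\alpha,\eta)\ge c\alpha^{d/2}$.*

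Part 2 uses the three-dimensional Kakeya estimate of Wang and Zahl (2025).

**Simplified bounds.** Part 1 and Theorem 3 give the threshold $\eta\log\alpha\to\infty$ in every dimension. In the plane, adding Theorem 2 covers the whole range of shares:

$$\log\frac{k(\alpha,\eta)}{\sqrt\alpha}=\Theta\big(\min\{1/\eta,\ \log\alpha\}\big)+O(1).$$

## 4. Conclusion and Discussion

The removal–preservation trade-off depends on the shape of a model's components as well as their number. Wide components leave the Gaussian frontier unchanged, narrow ones make it linear, and freely oriented ones remove the dimension from the exponent. The lower bounds apply to any procedure that outputs a Gaussian mixture, including any deletion rule followed by a refit.

The upper bounds are population-level constructions and give no deletion budget. The constants in Section 3 depend on $d$. For $d\ge3$, Theorem 3 suggests that the exponent rises by $1/2$ each time $\eta$ passes a power $(\log\alpha)^{-r}$ with $r<d$. We have located only the first of these transitions.

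## A. Related Work

**Distributional unlearning.** The framework and the one-Gaussian frontier are due to Allouah et al. (2025). Pandey and Kulkarni (2026) replace KL by trade-off functions and also allow a finite list of unwanted populations. Mohanty et al. (2026) study nonparametric deletion by density ratios and name heterogeneous forget domains as future work. We instead vary the size of the model. Our notion of sub-population is borrowed from robust optimization (Duchi & Namkoong, 2021).

**Gaussian mixtures.** The relaxed triangle inequality of Zhang et al. (2023) bounds $\alpha_1(\varepsilon)$ independently of the dimension. Theorem 1 gives the sharp growth in $k$ when the last distribution in that inequality is a mixture. Nguyen (2026) studies KL approximation by mixtures, which corresponds to preservation alone. Stacks of flat Gaussians appear as hard instances in Diakonikolas et al. (2017).

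**Nikodym and Kakeya sets.** Davies (1952) showed that a planar set can be covered by lines without increasing its measure, and Falconer (1986) treated higher dimensions. For recent work, see Chang et al. (2023) and Altaf (2026). Lemma 4 is a finite version of the Venetian-blind construction from this literature, with logarithmic compression as in Keich (1999). The overlap count in Appendix B.5 is Córdoba's (1977) argument. These geometric ideas are classical. What is new here is that they determine the component complexity of unlearning, from above and below.

## B. Proofs

We write $|A|$ for Lebesgue measure, $\mathbb E_i$ for expectation under $p_i$, $\varphi_\tau$ for the $\mathcal N(0,\tau^2)$ density, and $\varphi=\varphi_1$. Constants may change from line to line.

### B.1. Preliminaries

**Lemma 1.** *Suppose $\mathrm{KL}(p_2\|p)\le\varepsilon$, and let $f=\log(p_2/p)$. Then $\mathbb E_2|f|\le\varepsilon+2$. If $0\le q\le Lp_2$ and $\int q\le1$, then $\int qf\le1+L\varepsilon$.*

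*Proof.* We have $\mathbb E_2e^{-f}\le1$ and $|f|\le f+2e^{-f}$, which gives the first claim. The function $\psi=e^{-f}-1+f$ is nonnegative, with $\mathbb E_2\psi\le\varepsilon$ and $f\le1+\psi$. This gives the second. □

**Lemma 2** (Combs)**.** *For $0<h\le\tau$, $T\ge2$ and $t\in\mathbb R$,*

$$\Big|\sum_{j\in\mathbb Z}h\varphi_\tau(t-jh)-1\Big|\le\frac h\tau,\qquad\sum_{j:\,|t-jh|\ge T\tau}h\varphi_\tau(t-jh)\le e^{-(T-1)^2/2}.$$

*Proof.* The error of a Riemann sum is at most $h$ times the total variation, which is $2\varphi_\tau(0)\le1/\tau$. By monotonicity, the second sum is at most $2\int_{T\tau-h}^\infty\varphi_\tau\le e^{-(T-1)^2/2}$. □

The next lemma is an elementary Remez-type bound.

**Lemma 3.** *If $g=\sum_{j\le k}e^{-Q_j}$ for quadratic polynomials $Q_j$ on $\mathbb R$, then for all $t$, with an absolute constant $C$,*

$$-\log g(t)\le Ck^2(1+t^2)\Big(\log k+\int_0^1|\log g|\Big).$$

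*Proof.* Let $A=\int_0^1|\log g|$. On at least half of $[0,1]$ we have $|\log g|\le2A$, and hence $|\min_jQ_j|\le2A+\log k$. One index $j$ attains the minimum on a subset of this set of length at least $1/(2k)$. That subset contains three points pairwise at least $1/(10k)$ apart. Lagrange interpolation at these points gives $|Q_j(t)|\le3(2A+\log k)(10k)^2(1+|t|)^2$. Finally, $-\log g\le Q_j$. □

### B.2. Pareto Frontier

*Proof of Proposition 1.* Write $p=\sum_je^{-Q_j}$. With respect to the posterior weights $e^{-Q_j}/p$, the Hessian of $-\log p$ is the mean of $\nabla^2Q_j$ minus the covariance of $\nabla Q_j$. It is therefore $\preceq\Sigma^{-1}$.

Let $F(t)=\mathrm{KL}(\mathcal N(\mu_2+t(\mu_1-\mu_2),\Sigma)\|p)$. Entropy is translation invariant, so $F''\le2D$. Thus

$$0\le F(t)\le F(0)+F'(0)t+Dt^2\quad\text{for all }t\in\mathbb R.$$

This forces $F'(0)^2\le4DF(0)$. Taking $t=1$ proves the claim. □

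*Proof of Theorem 1.* By affine invariance, take $p_2=\mathcal N(0,I)$ and $p_1=\mathcal N(\Delta e_1,I)$, with $\Delta=\sqrt{2D}$. Write $x=(t,y)\in\mathbb R\times\mathbb R^{d-1}$ and $\ell=\log k$. With $f=\log(p_2/p)$,

$$p_1/p_2=e^{\Delta t-D},\qquad\mathrm{KL}(p_1\|p)=D+\mathbb E_1f.$$

We must show that $\alpha_k(\varepsilon)\sim\varepsilon e^{2\Delta\sqrt\ell-D}$. In this proof, constants depend only on $D$ and $\varepsilon$.

**Upper bound.** Let $p\in\mathcal G_k$ satisfy preservation. Put $R^2=4\ell+6\log\ell$, so that $R=2\sqrt\ell+o(1)$. Lemma 1 gives

$$\mathbb E_1[f;\,t\le R]\le1+\varepsilon e^{\Delta R-D}.$$

Let $g_y(t)$ be $p(t,y)$ divided by the standard Gaussian density of $y$. Then $f=\log\varphi(t)-\log g_y(t)\le-\log g_y(t)$. By Lemma 1,

$$\mathbb E_y\int_0^1|\log g_y|\le2+(\varepsilon+2)/\varphi(1).$$

Under both domains, $y$ is standard Gaussian and independent of $t$. Applying Lemma 3 to each $g_y$ gives, for large $k$,

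$$\mathbb E_1[f;\,t>R]\le Ck^2\ell\int_R^\infty(1+t^2)\varphi(t-\Delta)\,dt\le Ck^2\ell R^2\varphi(R)e^{\Delta R-D}\le\frac C\ell e^{\Delta R-D}.$$

Adding the two parts proves the upper bound.

**Construction.** Let $h=\ell/k$, $\tau=\ell^2/k$ and $R\in[\sqrt\ell,3\sqrt\ell]$. Define

$$\chi_R(t)=\sum_{j=0}^{k-1}h\varphi_\tau(t-R+jh),\qquad p=p_2\chi_R/Z\in\mathcal G_k,$$

where $Z$ normalizes $p$. The estimates below are uniform in $R$.

By Lemma 2, $u=\log((1+1/\ell)/\chi_R)$ is nonnegative, and is $o(1)$ on $[R-\ell+1,R-1]$. Hence $Z\to1$ and $f=u+o(1)$ uniformly. Keeping only the nearest term of the comb gives

$$u(t)\le\log(5\ell)+\min_{0\le j<k}\frac{(t-R+jh)^2}{2\tau^2}.\tag{1}$$

So the integral of $u\varphi$ over $t<R-\ell+1$ is at most $Ck^2e^{-(\ell-R-1)^2/2}$. Its integral over $[R-1,R]$ is at most $C\varphi(R-1)\log\ell$. Both tend to zero. With $J(R)=\int_R^\infty u\varphi$, we obtain

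$$\mathrm{KL}(p_2\|p)=J(R)+o(1),\qquad\mathrm{KL}(p_1\|p)\ge e^{\Delta R-D}J(R)-o(1).\tag{2}$$

For $t>R$ we have $(t-R+jh)^2\ge(t-R)^2+(jh)^2$, so Lemma 2 gives $u(t)\ge(t-R)^2/(2\tau^2)$. Integrating this over $[R,R+1/R]$, and using (1) for the other direction,

$$c\tau^{-2}R^{-3}\varphi(R)\le J(R)\le C\tau^{-2}\varphi(R).$$

Thus $J(R_-)\to\infty$ for $R_-^2=4\ell-12\log\ell$, while $J(3\sqrt\ell)\to0$. By continuity, some $R\ge R_-=2\sqrt\ell-o(1)$ gives $\mathrm{KL}(p_2\|p)=\varepsilon$. Now (2) proves the lower bound. □

### B.3. Upper Bounds in Theorems 2 and 3

We first choose the plates.

**Lemma 4** (Venetian Blinds)**.** *Let Assumption 1 hold and $1\le r\le d-1$. For every integer $N\ge C$ and $w=c4^{-N}$, the points $z$ within distance $w$ of $K_2$ can be assigned unit vectors $n_{z,1},\dots,n_{z,r}$ so that $K_1\cap\bigcup_z\Pi_z$ lies in a set of volume at most $CN^{-r}$.*

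*Proof.* Tile space by half-open cubes of side $\mathrm{dist}(K_1,K_2)/(8\sqrt d)$, and let $w$ be $4^{-N}$ times this side. Boundedly many cubes contain points $z$, so it suffices to treat one. Translate and rescale it to $[0,1)^d$. Then $w=4^{-N}$ and $K_1\subset[-H,H]^d\setminus[-2,2]^d$ for a constant $H$. Write points as $(t,y)\in\mathbb R^r\times\mathbb R^{d-r}$, and consider only $\|y\|_\infty\le H$.

**Slopes.** Choose a polygonal path $a:[0,1]\to\mathbb R^{d-r}$ that starts at $0$, stays in $\{\|a\|_1\le\frac12\}$, and visits every point $\pm e_i/2$. Let $\Lambda$ be its Lipschitz constant in $\|\cdot\|_1$. Put

$$\lambda(u,y)=e^{2\Lambda u}\big(1-\langle a(u),y\rangle\big),\qquad\lambda_j(y)=\lambda(j/N,y).$$

Each $\lambda_j$ is affine in $y$, and $\lambda_0=1$. The differences $\lambda_j-\lambda_{j-1}$ and their gradients are bounded by $C/N$. Moreover:

- **(a)** If $\|y\|_\infty\le1$, then $1=\lambda_0(y)\le\dots\le\lambda_N(y)$. Indeed, $2\Lambda(1-\langle a,y\rangle)\ge\Lambda\ge\langle a',y\rangle$, so $\partial_u\lambda\ge0$.
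- **(b)** If $\|y\|_\infty>2$, then $\min_j|\lambda_j(y)|\le C/N$. Indeed, $\lambda(\cdot,y)$ starts at $1$ and is negative when the path visits a suitable $\pm e_i/2$.

**Hyperplanes.** For $s\in[0,1)$, let $s_i=2^{-i}\lfloor2^is\rfloor$ and

$$F_j(s,y)=s+\sum_{i=1}^j(s-s_i)\big(\lambda_i(y)-\lambda_{i-1}(y)\big).$$

This function is affine in $y$. On each half-open dyadic interval of length $2^{-j}$, it is affine in $s$ with slope $\lambda_j(y)$, and it agrees with $F_{j-1}$ at the left endpoint. Also $|F_N-F_j|\le C2^{-j}/N$.

**Covering.** If $\|y\|_\infty\le1$, then by (a) the image of each such interval under $F_j(\cdot,y)$ contains its image under $F_{j-1}(\cdot,y)$. By induction, the range of $F_N(\cdot,y)$ contains $[0,1)$.

For $z=(t,y)\in[0,1)^d$ and $i\le r$, choose $s^{(i)}$ with $F_N(s^{(i)},y)=t_i$. The affine function $(t',y')\mapsto t'_i-F_N(s^{(i)},y')$ vanishes at $z$. For $N\ge C$, its gradient has norm between $1$ and $2$. Let $n_{z,i}$ be the normalized gradient.

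**Volume.** Let $S_y$ be the closed $(2^{-N}/N)$-neighbourhood of the range of $F_N(\cdot,y)$. Since $2w\le2^{-N}/N$, the slice at $y$ of every plate lies in $S_y^r$. Summing over the $2^j$ dyadic intervals of level $j$ gives

$$|S_y|\le|\lambda_j(y)|+C/N\quad\text{for every }j\le N.$$

By (b), slices with $\|y\|_\infty>2$ have measure at most $(C/N)^r$. Comparison with $F_0$ gives $S_y\subset[-2,2]$ for $N\ge C$, so the other slices miss $K_1$. Integrating over $y$ finishes the proof. □

We now specify and analyze the masking algorithm.

**Base mixture.** Let $U$ be the uniform density on a ball with $K_2$ in its interior. Let $\bar g=(1-\gamma)p_2+\gamma U$ with $0<-\log(1-\gamma)<\varepsilon/2$. Then $\mathrm{KL}(p_2\|\bar g)<\varepsilon/2$.

As $\sigma\to0$, the convolution $\bar g*\mathcal N(0,\sigma^2I)$ tends to $\bar g$ almost everywhere, and stays bounded above and away from zero on $K_2$. By dominated convergence, the strict inequality holds for some $\sigma>0$. A fine discretization of the mixing density $\bar g$ changes the convolution uniformly little. This gives a finite mixture $g$ with common covariance $\sigma^2I$ and $\mathrm{KL}(p_2\|g)\le\varepsilon/2$.

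**Comb and bumps.** Fix $\theta\in(0,1)$ with $(d+1)\log\frac{1+\theta}{1-\theta}\le\varepsilon/2$. For $M\ge1$, set

$$T=1+\sqrt{2\max\{M,\log(2/\theta)\}},\quad\tau=\frac1{4T},\quad h=\frac{\theta\tau}2,\quad\chi(t)=\sum_{|jh|\le3/4}h\varphi_\tau(t-jh).$$

This comb has at most $C\sqrt M$ terms. By Lemma 2, $\chi\le1+\theta$ everywhere, $\chi\ge1-\theta$ on $[-\frac12,\frac12]$, and $\chi\le e^{-M}$ outside $[-1,1]$.

For $z\in h'\mathbb Z^d$, let $b_z(x)=\prod_{i\le d}h'\varphi_{\tau'}(x_i-z_i)$. Take $\tau'/w$ and $h'/\tau'$ to be small constants. Lemma 2, applied in each coordinate, gives

$$\sum_zb_z(x)\le1+\theta,\qquad\sum_{\|z-x\|\le w/2}b_z(x)\ge1-\theta.$$

Keep only the points $z$ within distance $w/2$ of $K_2$. There are at most $Cw^{-d}$ of them.

Each term of $g\omega$ is a Gaussian density times the exponential of a concave quadratic. So $p=g\omega/Z$ is a mixture of at most $Cw^{-d}M^{r/2}$ nondegenerate Gaussians.

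**Preservation bound.** We have $\omega\le(1+\theta)^{d+1}$ everywhere and $\omega\ge(1-\theta)^{d+1}$ on $K_2$. Hence $c\le Z\le(1+\theta)^{d+1}$, and

$$\mathrm{KL}(p_2\|p)=\mathrm{KL}(p_2\|g)+\log Z-\mathbb E_2\log\omega\le\varepsilon.$$

**Removal bound.** Let $G$ be the complement of the union of the plates. On $G$ we have $\omega\le Ce^{-M}$, so $p(G)\le Ce^{-M}$. Suppose that $p_1(G^c)\le\eta/2$. Then every $\eta$-sub-population has $q(G)\ge\frac12$. Data processing gives

$$\mathrm{KL}(q\|p)\ge q(G)\log\frac1{p(G)}-\log2\ge\alpha$$

when $M=2\alpha+C$.

**Conclusion.** For Theorem 3, use Lemma 4 with $N=\lceil C\eta^{-1/r}\rceil$. Since $p_1$ is bounded, $p_1(G^c)\le\eta/2$. The number of components is at most $C4^{Nd}\alpha^{r/2}\le\exp(C\eta^{-1/r})\alpha^{r/2}$.

For Theorem 2, use the $d$ coordinate vectors and a small constant $w$. The plates then miss $K_1$. There are at most $C\alpha^{d/2}$ components, all with precision $(\sigma^{-2}+\tau'^{-2}+(w\tau)^{-2})I$. □

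### B.4. Lower Bound in Theorem 3

Preservation forces a fixed part of $K_2$ to be served by components that are not too small.

**Lemma 5** (Large Components)**.** *Under Assumption 1, let $p=\sum_je^{-Q_j}\in\mathcal G_k$ satisfy $\mathrm{KL}(p_2\|p)\le\varepsilon$. There is a set $E\subset K_2$ with $|E|\ge c$ such that, for every $x\in E$, some component $j$ has $Q_j(x)\le C+\log k$ and principal standard deviations $\sigma_1\le\dots\le\sigma_d$ with*

$$\sigma_m\ge ck^{-1/m}\qquad(1\le m\le d).$$

*Proof.* Let $E_0\subset K_2$ be the set where $|f|\le4(\varepsilon+2)$ and $p_2\ge1/(4|K_2|)$. By Lemma 1, it has $p_2$-mass at least $\frac12$. Since $p_2$ is bounded, $|E_0|\ge c$. Also $p\ge c$ on $E_0$.

Write $e^{-Q_j}=\gamma_jN_j$, with weights $\gamma_j$ and Gaussian densities $N_j$. Put $v_j=\prod_i\min\{1,\sigma_{j,i}\}$ and $r_j=\gamma_jN_j/p\in[0,1]$. For any interval $I$, we have $\int_I\sqrt{\varphi_\sigma}\le\min\{\sqrt{|I|},C\sqrt\sigma\}$. Integrating in the principal axes of $N_j$ therefore gives

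$$\int_{E_0}r_j\le\int_{E_0}\sqrt{r_j}\le C\sqrt{\gamma_j}\int_{E_0}\sqrt{N_j}\le C\sqrt{\gamma_jv_j}.$$

Call $j$ *small* if $v_j<c_1/k$. By Cauchy–Schwarz, these integrals sum over small $j$ to at most $C\sqrt{c_1}$. Choose $c_1$ so that this is at most $|E_0|/4$.

On a set $E$ comprising at least half of $E_0$, the $r_j$ of the small components then sum to at most $\frac12$. At each $x\in E$, some other component has $r_j(x)\ge1/(2k)$, so $Q_j(x)\le C+\log k$. For this component, $\sigma_m^m\ge v_j\ge c_1/k$. □

*Proof of the lower bound in Theorem 3.* Take $x\in E$ and its component $Q$. Its weight is at most $1$ and all its standard deviations are at least $c/k$. Hence $\min Q\ge-C-d\log k$. For $x'\in K_1$,

$$Q(x')-\min Q\le2\big(Q(x)-\min Q\big)+\|x'-x\|^2/\sigma_1^2.$$

Thus $-\log p\le Q\le Ck^2$ on $K_1$. Since $p_1$ is itself a sub-population, $\alpha\le\log\|p_1\|_\infty+Ck^2$, and so $k\ge c\sqrt\alpha$. □

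### B.5. Lower Bounds in Theorems 2 and 4

Let Assumption 2 hold. After translating and scaling, $K_2\subset\{\|x\|\le\rho\}$ and $p_1\ge c$ on the shell $S=\{\rho\le\|x\|\le\frac15\}$, where $\rho<\frac15$. Let $p\in\mathcal G_k$ satisfy $(\alpha,\varepsilon,\eta)$-unlearning, and put $B=\{p\ge e^{-\alpha/2}\}$.

**Removal makes $B$ small.** If $p_1(B)>\eta$, then $p_1$ conditioned on $B$ is an $\eta$-sub-population. Its removal constraint gives $\alpha\le\log(\|p_1\|_\infty/p_1(B))+\alpha/2$. Therefore, in all cases,

$$|B\cap S|\le C\max\{\eta,e^{-\alpha/2}\}.\tag{3}$$

**Preservation puts tubes in $B$.** Fix $2\le m\le d$, and suppose that

$$k\le c_0\alpha^{m/2},\qquad0<\delta\le\min\{\delta_0,\ c_0\sqrt\alpha/k\},\tag{4}$$

where $c_0,\delta_0$ are small constants and $\alpha$ is large. Let $V=\mathbb R^m\times\{0\}$. For $x\in E$, take the first component $Q$ given by Lemma 5, and let $P$ be its precision matrix.

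The principal axes numbered $m,\dots,d$ span a space of dimension $d-m+1$, which contains a unit vector $e\in V$. Fix one such vector for each component, and at $x$ choose its sign so that $\langle\nabla Q(x),e\rangle\le0$. Lemma 5 and (4) give

$$Q(x)\le\alpha/4,\qquad e^\top Pe\le\alpha/2,\qquad4\delta^2\|P\|\le\alpha/8.$$

Let $\nu\in V$ be the unit vector along the projection of $\nabla Q(x)$ onto $V$, chosen arbitrarily if that projection vanishes. Consider

$$u=se-\delta\nu+u',\qquad0\le s\le\tfrac12,\quad u'\in V,\quad\|u'\|\le\delta.$$

Then $\langle\nabla Q(x),u\rangle\le0$ and $\frac12u^\top Pu\le s^2e^\top Pe+4\delta^2\|P\|\le\alpha/4$. So $Q(x+u)\le\alpha/2$, and $x+u\in B$.

Let $T_x$ be the closed $\delta$-neighbourhood, within the slice $x+V$, of the unit segment $\{x-\delta\nu+se:|s|\le\frac12\}$. This tube contains $x$ and lies in the unit ball. Its forward half lies in $B$, and the axis of that half runs from norm at most $\rho+\delta$ to norm above $\frac15$. Hence, in $m$-dimensional measure,

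$$|Y_x|\ge c\delta^{m-1},\qquad\text{where }Y_x:=T_x\cap B\cap S.\tag{5}$$

*Proof of the lower bound in Theorem 2.* Suppose $k\le c_0\alpha^{d/2}$, and take $m=d$. For shared or diagonal covariances, $e$ can be chosen among $2d$ fixed vectors. So one vector $e$ serves a subset of $E$ of volume at least $c$. The lines parallel to $e$ through this subset form a family of $(d-1)$-dimensional measure at least $c$.

Each of these lines contains a segment $\{x+se:0\le s\le\frac12\}\subset B$, which meets $S$ in length at least $\frac15-\rho$. Thus $|B\cap S|\ge c$. This contradicts (3) for $\eta\le\eta_0$ and $\alpha\ge\alpha_0$. □

*Proof of Theorem 4, part 3.* Suppose $k\le c_0\alpha^{d/2}$. Take $m=d$ and $\delta=\alpha^{-(d-1)/2}$. A single tube gives $|B\cap S|\ge c\alpha^{-(d-1)^2/2}$ by (5). This contradicts (3) for large $\alpha$. □

**Separated tubes.** Parts 1 and 2 need many tubes. By Fubini, the slices parallel to $V$ in which $E$ has measure at least $c$ form a family of $(d-m)$-dimensional measure at least $c$. When $m=d$, there is a single slice. It suffices to bound the measure of $B\cap S$ from below in each of them.

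Fix such a slice. For some $i\le m$, the points $x\in E$ whose direction $e$ has $i$-th coordinate at least $m^{-1/2}$ in absolute value have measure at least $c$. Some hyperplane $\{x_i=\text{const}\}$ of the slice meets them in $(m-1)$-dimensional measure at least $c$. Choose a maximal $16\delta$-separated subset of this intersection. It has $n\asymp\delta^{1-m}$ points. Write $T_a,Y_a$ for their tubes and subsets, $1\le a\le n$.

*Proof of Theorem 4, part 1.* Suppose $k\le c_0\alpha$. Take $m=2$ and the largest $\delta$ allowed by (4), so that $\delta\ge c\alpha^{-1/2}$.

Use coordinates $(s,t)$ in which the chosen points are $(0,t_a)$, in increasing order. Then $|t_a-t_b|\ge16\delta|a-b|$, and for slopes $|v_a|\le1$,

$$T_a\subset\{|s|\le1,\ |t-t_a-v_as|\le4\delta\}.$$

If two such strips with $a\ne b$ meet, then $|v_a-v_b|\ge|t_a-t_b|-8\delta\ge8\delta|a-b|$. Their intersection then has area at most $16\delta/|a-b|$. By (5) and Cauchy–Schwarz,

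$$\Big|\bigcup_aY_a\Big|\ge\frac{(\sum_a|Y_a|)^2}{\sum_{a,b}|Y_a\cap Y_b|}\ge\frac{c(n\delta)^2}{n\delta\log(2n)}\ge\frac c{\log(1/\delta)}.$$

Thus $|B\cap S|\ge c/\log(1/\delta)\ge c/\log\alpha$. For large $\alpha$, (3) forces $\eta>0$ and $1/\delta\ge e^{c/\eta}$. Appendix B.4 gives $k\ge c\sqrt\alpha$, so $1/\delta\le Ck/\sqrt\alpha$. Therefore $k\ge ce^{c/\eta}\sqrt\alpha$. □

For part 2 we use the following result. A $\delta$-tube is the $\delta$-neighbourhood of a unit segment.

**Theorem** (Wang & Zahl, 2025, Theorem 1.2)**.** *For every $\kappa>0$ there is $K>1$ such that the following holds for all sufficiently small $\delta$. Let $\mathbb T$ be a set of $\delta$-tubes in the unit ball of $\mathbb R^3$, such that each $a\times b\times2$ rectangular prism contains at most $100ab\delta^{-2}$ of them. If $Y(T)\subset T$ are measurable and $|Y(T)|\ge\lambda|T|$, then*

$$\Big|\bigcup_{T\in\mathbb T}Y(T)\Big|\ge\delta^\kappa\lambda^K\sum_{T\in\mathbb T}|T|.$$

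*Proof of Theorem 4, part 2.* Suppose $k\le c_0\alpha^{3/2}$. Take $m=3$ and $\delta=1/\alpha$. Each chosen tube meets the chosen plane within distance $4\delta$ of its own point, so the tubes are distinct.

We check the prism condition. If an $a\times b\times2$ prism contains $n'\ge1$ tubes, then $a,b\ge2\delta$. Enlarging it by $\delta$ on every side gives a convex body of volume at most $12ab$. This body contains $n'$ disjoint discs of radius $\delta$ in the chosen plane, centred at the chosen points. It also contains an endpoint of a tube axis, at distance at least $1/(2\sqrt3)-\delta\ge\frac14$ from that plane. The cones from this endpoint to the discs have disjoint interiors and total volume at least $n'\pi\delta^2/12$. Hence $n'\le144ab/(\pi\delta^2)<100ab\delta^{-2}$.

Apply the theorem with $\kappa=\beta/2$. By (5) we may take $\lambda=c$, and $\sum_a|T_a|\ge c$. Integrating over slices gives $|B\cap S|\ge c_\beta\alpha^{-\beta/2}$ for some $c_\beta>0$. This contradicts (3) when $\eta\le\alpha^{-\beta}$ and $\alpha$ is large. □
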